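# Rules of Thumb and Present Bias

Claude

*Autonomous unpublished manuscript*

*This paper shows that an exponential discounter who learns about rules of thumb can end up behaving like a quasi-hyperbolic discounter. The state is one-dimensional and bounded, shocks have constant variance, and decisions are frequent. Each rule prescribes an action on one of many equal brackets, comparable in width to one period's shock, and every rule is tried. Limit behavior is then the instantaneous-gratification equilibrium of Harris and Laibson. Its present-bias factor is the variance of true changes in the state divided by the variance of the changes seen through the brackets. With smooth choice and frequency-adjusted gains, this behavior is learned almost surely from any starting point, up to an error that vanishes with the period length. (JEL C61, D83, D91, E21)*

Economists dissatisfied with the standard model of intertemporal choice have two main alternatives. One keeps the optimizing agent and changes her preferences. Its leading example is quasi-hyperbolic discounting (David Laibson, 1997), which has one new parameter and its own Euler equation. The other keeps the preferences and replaces optimization by experience. In Martin Lettau and Harald Uhlig (1999), an agent keeps an account, called a strength, for each of her rules of thumb. A rule is credited with the utility it yields plus the discounted strength of the next rule. This scheme is known as the bucket brigade.

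The predictions of the second approach depend on the rules supplied. Lettau and Uhlig obtain excess sensitivity of consumption from a spending rule that applies only in good states. They also show that dynamic programming can be recovered if each rule covers a single state. This leaves a basic question open. What does the agent learn when her rules favor no particular action, and describe the state accurately but not perfectly?

One might expect an approximate solution to the dynamic program. This paper shows that the answer can be a quasi-hyperbolic equilibrium instead. We consider problems with a bounded one-dimensional state, a controlled drift, shocks of constant variance, and short periods (Section II). The state space is divided into equal brackets whose width is comparable to one period's shock. There is one rule for every bracket and action, and all are tried (Section IV). As periods shrink, so do the brackets, and the agent's information about the state becomes perfect. Yet an agent with discount rate $\rho$ behaves in the limit as if she gave weight one to the present and weight $\beta e^{-\beta\rho s}$ to utility $s>0$ units of time ahead, where

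$$(1)\qquad \beta=\frac{\text{variance of the one-period change in the state}}{\text{variance of the one-period change in the bracket midpoint}}.$$

She also behaves as if she foresaw that her future selves will share this bias. Her policy is thus the equilibrium of the instantaneous-gratification model of Christopher Harris and Laibson (2013), described in Section III. The factor $\beta$ does not depend on utility, on the drift, or on $\rho$. It equals one only when each bracket is a single state.

Theorem 1 shows that this behavior is learned with probability one from every initial condition, up to an explicit error. It assumes smooth choice and gains adjusted for how often a rule is chosen. Theorem 2 covers the rest points of the original scheme, in which the strongest rule wins, once rare experiments are added and provided best replies are unique (Section V). In Section VI we derive the hyperbolic Euler equation for a learning consumer, show that brackets of fixed width lead to complete myopia, and give a correction that uses the number $\beta$ and no value function. The bias is distinct from the good state bias of Lettau and Uhlig, since rules here compete only against rules with the same domain.

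The closest work is on learning with coarse categories. Satinder Singh et al. (1995) showed that, under a fixed sampling policy, such learning solves an aggregated problem weighted by the stationary distribution. Our rest point equation is of that kind. Philippe Jehiel and Aviman Satpathy (2026) study coarse learning with independently drawn menus. Satpathy (2026) treats general finite Markov decision problems, with existence results, sufficient conditions for convergence, and examples of cycles. He also observes that an agent who uses the same categories in every state ignores future consequences. Francisco Melo et al. (2008) prove convergence when choice responds weakly enough to strengths, a restriction that we do not need, and Aditya Gopalan and Gugan Thoppe (2022) show that greedy learning can settle on poor policies. Benjamin Van Roy (2006) bounds the loss from aggregation. At our scale his bound is of larger order than a period's utility. These papers do not represent learned behavior by a time preference.

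Other routes to hyperbolic behavior are known. Xavier Gabaix and Laibson (2017) derive it from noisy mental simulation by a Bayesian agent. Zeb Kurth-Nelson and David Redish (2009) and William Fedus et al. (2019) build it into reinforcement learning by combining many discount factors. Our agent has one discount factor and simulates nothing. Brandon Kaplowitz (2025) studies reinforcement learning about consumption numerically, and Ziad Kobeissi and Francis Bach (2022) study short periods for the evaluation of a fixed policy with smooth approximations. Two ingredients of our mechanism are familiar elsewhere: differencing magnifies measurement error (Zvi Griliches and Jerry Hausman, 1986), and coarse Markov models distort the time scales of a diffusion (Marco Sarich et al., 2010). The contribution here is to identify the behavior that results when the learner also controls the process, and to prove that it is learned.

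## I. A Learner Who Looks Hyperbolic

This section is informal. Definitions and proofs follow later.

### A. A Stylized Example

Let wealth $x$ lie on a grid with step $\varepsilon$, and let a period last $\Delta=\varepsilon^2$. Suppose that, under the agent's usual behavior, wealth moves one step up or down with equal probability and yields utility $\Delta u(x)$. Each bracket contains $m$ grid points.

The agent is at the top of her bracket a fraction $1/m$ of the time. She therefore moves up one bracket with probability $1/(2m)$, and likewise down. The strength $V_i$ of her usual rule in bracket $i$ settles where

$$V_i=\Delta u_i+e^{-\rho\Delta}\Big[V_i+\frac{V_{i+1}-2V_i+V_{i-1}}{2m}\Big].$$

If $V$ is close to a smooth function $w$, the second difference is about $m^2\Delta w''$. Hence

$$\rho w=u+\frac m2\,w''.$$

The true value function solves this equation with $1/2$ in place of $m/2$. The accounts record each small step across a boundary as a move of a whole bracket. They thus describe a world in which wealth evolves $m$ times too fast.

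Now let the agent try, for one period, an action that adds a drift $b$. This raises the probability of moving up a bracket by $\varepsilon b/(2m)$ and lowers that of moving down by as much. The rule is credited with an extra $\Delta\, b\,w'$. No factor $m$ appears. Writing $v=mw$, we find that

$$\frac{\rho}{m}\,v=u+\frac12v'',\qquad\text{while actions are ranked by}\qquad u+\frac1m\,b\,v'.$$

This is the calculation of a quasi-hyperbolic agent with $\beta=1/m$ and long-run discount rate $\beta\rho$.

The example assumes that usual behavior has no drift. In general, a habitual drift shifts the agent's typical position within her bracket. We will show that this magnifies the drift by exactly the same factor as the variance. A one-period trial produces no such shift. This difference between habit and trial makes the learner look time inconsistent.

### B. Consumption

Consider a saver with marginal utility $U'$, interest rate $r$, and learned consumption function $c(x)$. Section VI, subsection A, shows that in the limit, away from constraints and penalties,

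$$(2)\qquad \frac{E_t[dU'(c)]}{U'(c)\,dt}=\beta\rho+(1-\beta)\,c'(x)-r .$$

The effective discount rate is a weighted average of the true rate and the marginal propensity to consume. This is the hyperbolic Euler equation of Harris and Laibson (2001, 2013). For $\beta=1$, wealth does not predict the growth of marginal utility, as in Robert Hall (1978). For $\beta<1$ it does, wherever $c'$ varies with wealth. Past transitory income then has predictive power although no constraint binds and no rule has been given a favorable domain.

Table 1 shows that moderate coarseness produces a sizeable bias.

TABLE 1—THE PRESENT-BIAS FACTOR

| States per bracket | 1 | 2 | 3 | 4 | 6 | 12 |
|---|---|---|---|---|---|---|
| Bracket width in standard deviations of the shock | 0.39 | 0.77 | 1.16 | 1.55 | 2.32 | 4.65 |
| $\beta$ | 1 | 0.94 | 0.83 | 0.75 | 0.50 | 0.25 |

*Notes:* The shock is uniform on $\{-4,\dots,4\}$ grid steps. Entries are computed from equation (8).

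## II. The Decision Problem

Actions $a$ belong to a compact metric space $\mathcal A$, which may be finite. The flow utility $u(x,a)$ and the drift $b(x,a)$ are continuous on $[0,1]\times\mathcal A$ and Lipschitz in $x$, uniformly in $a$. An action may itself be the label of a feedback rule. The discount rate is $\rho>0$. Shocks have a symmetric distribution $q$ on the integers, with finite support, $q(1)>0$, and variance $\sigma^2$.

For a large integer $n$, let

$$\varepsilon=1/n,\qquad \Delta=\varepsilon^2,\qquad \delta=e^{-\rho\Delta}.$$

The states are $j=0,\dots,n-1$, located at $x_j=(j+\frac12)\varepsilon$. Action $a$ in state $j$ yields utility $\Delta u(x_j,a)$. The state then moves to $j+k$ with probability

$$(3)\qquad q(k)+\frac{\varepsilon\, b(x_j,a)}2\big(1_{\{k=1\}}-1_{\{k=-1\}}\big).$$

Moves beyond either end are reflected: a destination $j'<0$ becomes $-1-j'$, and $j'\ge n$ becomes $2n-1-j'$. Write $P(j'\mid j,a)$ for the resulting transition law. We take $n$ larger than every shock, and large enough that $\varepsilon|b|\le q(1)$. The agent's discount factor is $\delta$.

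This is a standard finite approximation (Harold Kushner and Paul Dupuis, 2001) to the control of a diffusion with drift $b$ and variance $\sigma^2$, reflected at $0$ and $1$.

## III. Dynamic Programming with Present Bias

Our learner will experiment, so the benchmark should allow for trembles too. Let $\mathcal A$ be finite. A *smooth choice rule* $\Psi(x,D)$ assigns choice probabilities to a location $x$ and a vector of scores $D\in\mathbb R^{\mathcal A}$. It is Lipschitz in $(x,D)$, bounded away from zero, and unchanged when a constant is added to all scores. The leading example is

$$\Psi_a(x,D)=(1-\eta)\frac{e^{D(a)/\tau}}{\sum_{a'}e^{D(a')/\tau}}+\frac{\eta}{|\mathcal A|},$$

with $\tau$ and $\eta$ positive but arbitrarily small.

Consider an agent who gives weight one to the present instant and weight $\beta e^{-\rho_0s}$ to utility $s$ units ahead, and who knows that her future selves do likewise. Following Harris and Laibson (2013), a *$(\beta,\rho_0)$-equilibrium* is a function $v\in C^2[0,1]$ and a policy $\pi^*$ such that

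$$(4)\qquad \rho_0v=\sum_a\pi^*(a\mid x)\big[u(x,a)+b(x,a)v'\big]+\frac{\sigma^2}2v'',\qquad v'(0)=v'(1)=0,$$

$$(5)\qquad \pi^*(\cdot\mid x)=\Psi\big(x,\;u(x,\cdot)+\beta\,b(x,\cdot)\,v'(x)\big).$$

Equation (4) says that $v$ is the exponentially discounted value of following $\pi^*$. Equation (5) says that the current self scales this value by $\beta$.

We also use the version without trembles, for which $\mathcal A$ need not be finite. Say that *best replies are unique* if $u(x,a)+b(x,a)g$ has a unique maximizer $a^*(x,g)$ for every $x$ and every real $g$. An *exact* equilibrium solves (4) with $\pi^*(\cdot\mid x)$ concentrated on $a^*(x,\beta v'(x))$. For $\beta=1$ this is the Bellman equation.

**PROPOSITION 1:** *Let $\rho_0>0$ and $0<\beta\le1$. For each smooth choice rule there is exactly one $(\beta,\rho_0)$-equilibrium, and its $v''$ is Lipschitz. If best replies are unique, there is at most one exact equilibrium.*

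## IV. Learning with Rules of Thumb

Fix an integer $m\ge1$ and let $n=mN$. State $j$ belongs to bracket $i(j)=\lfloor j/m\rfloor$. Brackets have width $h=m\varepsilon$ and midpoints $y_i=(i+\frac12)h$. Rule $(i,a)$ applies in bracket $i$ and prescribes action $a$. The agent has such a rule for every bracket and every action in a finite set. Its strength at date $t$ is $z_t(i,a)$.

Since one period's utility is of order $\Delta$, scores are measured per unit of time. In bracket $i$ the agent picks a rule with probabilities

$$\pi_t(\cdot\mid i)=\Psi\big(y_i,\;z_t(i,\cdot)/\Delta\big).$$

Let $V_{t,i}=\sum_a\pi_t(a\mid i)z_t(i,a)$ be the expected strength of the rule picked. Suppose that she uses rule $(i,a)$ in state $j$ and arrives in bracket $i'$. Only the rule used is updated:

$$(6)\qquad z_{t+1}(i,a)=z_t(i,a)+\gamma_{t+1}\,g_t\,\big[\Delta u(x_j,a)+\delta V_{t,i'}-z_t(i,a)\big].$$

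The sequence $\gamma_t$ is positive and nonincreasing, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^p<\infty$ for some $p\ge2$. Gains are *plain* if $g_t=1$, as in Lettau and Uhlig. They are *adjusted* if $g_t=1/\pi_t(a\mid i)$, so that a rarely chosen rule is revised more when it is chosen. This adjustment is taken from David Leslie and E. J. Collins (2005). It changes the speed of revision but not the rest points.

To define rest points, let $\pi$ be any choice probabilities by bracket. Let $p$ be the stationary distribution of the state under $\pi$, and $\mu_i$ the probability of bracket $i$. Given continuation strengths $V$, rule $(i,a)$ is credited on average with

$$(7)\qquad T_i(a)=\sum_{j:\,i(j)=i}\frac{p_j}{\mu_i}\Big[\Delta u(x_j,a)+\delta\sum_{j'}P(j'\mid j,a)\,V_{i(j')}\Big].$$

A *rest point* is a triple $(z,\pi,\pi')$ such that $z(i,a)=T_i(a)$ for all rules, where $V_i=\sum_a\pi'(a\mid i)z(i,a)$. It is a rest point *for $\Psi$* if $\pi(\cdot\mid i)=\pi'(\cdot\mid i)=\Psi(y_i,z(i,\cdot)/\Delta)$.

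Allowing $\pi'\ne\pi$ accommodates the original scheme with experiments added. There $\pi'$ selects a strongest rule, and $\pi$ does so except for a small probability of trying each of the others. The condition $z=T$ is then Lettau and Uhlig's equation (19) for asymptotic strengths.

## V. Asymptotic Behavior

Let $J$ be uniform on $\{0,\dots,m-1\}$, let $\xi$ be an independent draw from $q$, and let $R=\lfloor(J+\xi)/m\rfloor$ be the number of brackets moved. The precise form of (1) is

$$\beta=\frac{\sigma^2}{m^2E[R^2]}.$$

From now on, $\beta$ denotes this number and $\lambda=1/\beta$.

**PROPOSITION 2:** *Let $\xi^\circ\in\{0,\dots,m-1\}$ be the remainder of $\xi$ modulo $m$. Then*

$$(8)\qquad \beta=\frac{\sigma^2}{\sigma^2+E[\xi^\circ(m-\xi^\circ)]}.$$

*Thus $\beta<1$ whenever $m>1$, and $\beta=1/m$ if shocks are at most one step.*

The main result is the following.

**THEOREM 1:** *Let $\mathcal A$ be finite and $\Psi$ a smooth choice rule. Let $(v,\pi^*)$ be the $(\beta,\beta\rho)$-equilibrium. There are constants $C$ and $n_0$ such that the following holds for every multiple $n\ge n_0$ of $m$.*

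*(a) With adjusted gains, from every initial state and all initial strengths, almost surely*

$$\limsup_{t\to\infty}\ \max_{i,a}\,\big|z_t(i,a)-\beta v(y_i)\big|\le C\varepsilon,$$

$$\limsup_{t\to\infty}\ \max_i\sum_a\big|\pi_t(a\mid i)-\pi^*(a\mid y_i)\big|\le C\sqrt\varepsilon .$$

*(b) Rest points for $\Psi$ exist, and each satisfies these bounds. With plain gains, the conclusion of (a) holds almost surely on the event that the strengths converge.*

No concavity is assumed, and choice may be arbitrarily sensitive to strengths. The constants depend on that sensitivity, but not on the gain sequence or the initial condition.

The proof is in the Appendix and has two parts. The first computes the motion between brackets that the accounts record. It must do so for every policy, since during learning the policy may vary erratically from one bracket to the next. The second establishes global stability. Differences in strength within a bracket adjust quickly, while the level of strengths across brackets nearly obeys a parabolic equation with a maximum principle. One Lyapunov function controls both.

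The next theorem removes the trembles. Call a rest point *$\eta$-greedy* if, in each bracket, both $\pi$ and $\pi'$ put probability at least $1-\eta$ on rules whose strength is within $\eta\Delta$ of the highest. This includes every rest point of the strongest-rule scheme with experiments of total probability $\eta$.

**THEOREM 2:** *Suppose that best replies are unique. Then an exact $(\beta,\beta\rho)$-equilibrium $v$ exists. Let $n\to\infty$ through multiples of $m$, let finite sets $\mathcal A_n\subset\mathcal A$ approach $\mathcal A$ in Hausdorff distance, and let $\eta_n\to0$. For every sequence of $\eta_n$-greedy rest points with action sets $\mathcal A_n$,*

$$\max_{i,a}\big|z(i,a)-\beta v(y_i)\big|\to0,\qquad \max_i\sum_a\pi(a\mid i)\,\mathrm{dist}\big(a,\;a^*(y_i,\beta v'(y_i))\big)\to0 .$$

The three limits may be taken at any relative speeds. By Theorem 1, long-run behavior under adjusted gains is close to every rest point for $\Psi$. Hence, when best replies are unique, learning comes arbitrarily close to the exact equilibrium with probability one if we first take a fine action grid and nearly greedy smooth choice, and then a short period.

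Note that the weights $\beta e^{-\beta\rho s}$ integrate to $1/\rho$, just as the true weights do. The learner values a permanent flow correctly. She gives too little weight to the near future and too much to the distant future. This agrees with Lettau and Uhlig's Proposition 2, by which strengths are correct on average.

## VI. Illustrations and Extensions

### A. The Euler Equation

Let the action be consumption $c$ in a compact interval, and let

$$u(x,c)=U(c)-\ell(x),\qquad b(x,c)=\omega+rx-c .$$

Here $\omega$ is mean income, the shocks are transitory income, and $\ell$ is a Lipschitz penalty for low wealth. Assume that $U$ is twice continuously differentiable with $U'>0>U''$. Best replies are unique, so Theorem 2 yields a limiting consumption function $c(x)$.

**PROPOSITION 3:** *Equation (2) holds on every open interval of wealth on which $\ell$ is constant and $c(x)$ is interior.*

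PROOF:

Put $w=\beta v$ and $g=w'$. Equation (4) reads

$$\rho w=U(c)-\ell+\lambda\Big(bg+\frac{\sigma^2}2g'\Big).$$

The first-order condition $U'(c)=g$ shows that $c$ is $C^1$, and the equation then shows that $g$ is $C^2$. Differentiating,

$$\rho g=gc'+\lambda\Big((r-c')g+bg'+\frac{\sigma^2}2g''\Big).$$

By Itô's formula, the drift of marginal utility is $bg'+\sigma^2g''/2$. Solving for it gives (2). ∎

The theory also restricts $\beta$. If no shock exceeds a bracket, (8) becomes $\beta=\sigma^2/(mE|\xi|)$. Within that range, doubling the width of the brackets halves $\beta$, with no change in preferences.

### B. Coarse Brackets

So far the number of rules grows as periods shrink. Suppose instead that the states are partitioned into arbitrary intervals, each containing at least $m$ states, where $m$ may now depend on $n$. Let $\bar u_i(a)$ be the mean of $u(x_j,a)$ over bracket $i$ under the weights $p_j/\mu_i$. The next result needs only that $u$ and $b$ be bounded.

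**THEOREM 3:** *There are constants $C$, $m_0$, and $n_0$, depending only on $\rho$, $q$, and the bounds on $u$ and $b$, such that every rest point with $m\ge m_0$ and $n\ge n_0$ satisfies*

$$\Big|\frac{z(i,a)-z(i,a')}{\Delta}-\big(\bar u_i(a)-\bar u_i(a')\big)\Big|\le\frac Cm\qquad\text{for all } i,a,a'.$$

For brackets of fixed width, however narrow, $m$ grows in proportion to $n$. Rules are then ranked in the limit by instantaneous utility alone. This is so even if one of the rules in each bracket is the dynamic programming solution. In the savings problem, the rule that spends most wins, a behavior akin to that which John Campbell and Gregory Mankiw (1990) postulate for their rule-of-thumb consumers.

Dynamic programming, quasi-hyperbolic discounting, and myopia are therefore three regimes of one learning scheme. What separates them is the size of a bracket relative to one period's shock.

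### C. Adjusting the Accounts

Lettau and Uhlig find that the adjustment needed to remove the good state bias depends on the solution of the dynamic program. Present bias is easier to remove.

**PROPOSITION 4:** *In the setting of Theorem 1(a), let the agent enter $\lambda u$ in place of $u$ in (6) and use the discount factor $e^{-\lambda\rho\Delta}$. Let her subtract $(\lambda-1)u(y_i,a)$ from the score of rule $(i,a)$ when choosing. For large $n$, her long-run choice probabilities are almost surely within $C\sqrt\varepsilon$ of those of the unbiased $(1,\rho)$-equilibrium.*

PROOF:

Apply Theorem 1 with utility $\lambda u$, discount rate $\lambda\rho$, and the smooth choice rule $\Psi(x,D-(\lambda-1)u(x,\cdot))$. For $w=\beta v$, equations (4) and (5) become $\rho w=\sum_a\pi^*(u+bw')+\sigma^2w''/2$ and $\pi^*=\Psi(x,u+bw')$. ∎

The agent needs to know her instantaneous utility and the number $\beta$. She needs neither the drift nor the value function.

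## VII. Conclusion

In one-dimensional problems with frequent decisions and narrow, equal brackets, learning about rules of thumb leads to the behavior of a sophisticated quasi-hyperbolic agent. The degree of present bias is a ratio of two variances. Choices that fit the hyperbolic Euler equation therefore need not reveal a conflict between selves. They may come from an agent with ordinary preferences and slightly coarse accounts.

Several questions remain open. We have not treated several state variables or state-dependent volatility, and the exact representation may fail there. With plain gains we have identified all possible limits but have not excluded cycles. Finally, our results concern the long run and do not say how much experience is needed to reach it.

## APPENDIX

Throughout, $\varepsilon$ is sufficiently small, and $c$ and $C$ are positive constants that may change from line to line. They may depend on $\rho$, $q$, $m$, and the bounds and Lipschitz constants of $u$ and $b$. In Lemma 3 they may also depend on $\mathcal A$ and $\Psi$. They do not depend on $n$ or on the policy. The same applies to $O(\cdot)$.

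PROOF OF PROPOSITION 1:

Given $g\in C[0,1]$, define $\pi^*$ by (5) with $g$ in place of $v'$. Then (4) is a linear boundary value problem with continuous coefficients, and it has a unique solution because $\rho_0>0$. The maximum principle gives $|v|\le\max|u|/\rho_0$. Since $v'(0)=0$, Gronwall's inequality bounds $v'$, and (4) bounds $v''$, independently of $g$. The map $g\mapsto v'$ is thus continuous with relatively compact range. Schauder's theorem gives an equilibrium, and (4) shows that $v''$ is Lipschitz.

Let $v_1$ and $v_2$ be two equilibria, both smooth or both exact. At a maximum of $v_1-v_2$ we have $v_1'=v_2'$ and $v_1''\le v_2''$. By the boundary conditions, this holds at an endpoint too. The policies agree there, so (4) gives $v_1\le v_2$. Exchanging the two gives uniqueness. ∎

PROOF OF PROPOSITION 2:

Let $s(j)$ be the remainder of $j$ modulo $m$, and put $S=s(J+\xi)-s(J)$. Then $mR=\xi-S$. Given $\xi$, the variable $S$ equals $\xi^\circ$ with probability $1-\xi^\circ/m$ and $\xi^\circ-m$ otherwise. Its conditional mean is zero and its conditional variance is $\xi^\circ(m-\xi^\circ)$. Hence

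$$(\mathrm{A1})\qquad \lambda\sigma^2=m^2E[R^2]=\sigma^2+E[S^2],$$

which gives (8). For $\xi=\pm1$ we have $\xi^\circ(m-\xi^\circ)=m-1$, and the remaining claims follow. ∎

We now unfold the reflection. Extend all functions of $j$ to the integers with period $2n$. Drifts are extended oddly, and utilities, policies, strengths, and $p$ evenly, under $j\mapsto-1-j$. Functions of $i$ and of $x$ are extended likewise, with periods $2N$ and $2$. The chain (3) on the integers modulo $2n$ is irreducible and projects onto the reflected chain. Its stationary law is even by uniqueness, so it is $p/2$. Equation (7) may therefore be evaluated without reflection.

Let $d_j=\sum_a\pi(a\mid i(j))\,b(x_j,a)$ be the mean drift in state $j$.

**LEMMA 1:** *There is an exponentially decaying sequence $(\kappa_l)_{l\in\mathbb Z}$, depending only on $q$, with $\sum_l\kappa_l=2/\sigma^2$, such that for every policy*

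$$c\varepsilon\le p_j\le C\varepsilon,\qquad \frac{p_{j+1}}{p_j}=1+\varepsilon\sum_l\kappa_l\,d_{j+l}+O(\varepsilon^2).$$

*The constants depend only on $q$ and the bound on $b$.*

PROOF:

By stationarity, the net flow across the edge between $j$ and $j+1$ does not depend on $j$. By symmetry it vanishes between $-1$ and $0$. Therefore

$$\sum_{k\ge1}q(k)\sum_{l=0}^{k-1}(p_{j-l+k}-p_{j-l})=\frac\varepsilon2\,(p_jd_j+p_{j+1}d_{j+1}).$$

The left side is the convolution of the increments $p_{j+1}-p_j$ with the kernel $\sum_{k\ge1}q(k)(k-|l|)^+$. The Fourier transform of this kernel is the trigonometric polynomial

$$\sum_{k\ge1}q(k)\frac{1-\cos kt}{1-\cos t}.$$

It is at least $q(1)$, and it equals $\sigma^2/2$ at $t=0$. Its reciprocal is analytic and so has exponentially decaying coefficients. Inverting gives

$$(\mathrm{A2})\qquad p_{j+1}-p_j=\varepsilon\sum_l\kappa_l\,p_{j+l}\,d_{j+l},$$

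with $\sum_l\kappa_l=2/\sigma^2$ and $|\kappa_l|\le C\theta^{|l|}$ for some $\theta\in(0,1)$.

Choose $L>0$ with $L/2\ge\sup|b|\sum_l|\kappa_l|\theta^{-(|l|+1)/2}$. Take $\varepsilon$ so small that $L\varepsilon\le1$ and $e^{L\varepsilon}\le\theta^{-1/2}$. Fix $j_0$, and let $j$ maximize $p_je^{-L\varepsilon|j-j_0|}$ over the integers. Then $p_{j+l}\le p_je^{L\varepsilon|l|}$ for all $l$, so (A2) gives $p_{j\pm1}\ge(1-L\varepsilon/2)p_j$. Since $(1-L\varepsilon/2)e^{L\varepsilon}>1$, a step toward $j_0$ would increase the maximand. Thus $j=j_0$.

As $j_0$ was arbitrary, $|\log(p_{j+l}/p_j)|\le L\varepsilon|l|$ for all $j$ and $l$. This gives the bounds on $p_j$. It also gives $|p_{j+l}/p_j-1|\le L\varepsilon|l|\theta^{-|l|/2}$. Dividing (A2) by $p_j$ completes the proof. ∎

Some notation is needed for sequences $f$ of period $2N$. Let $\langle\cdot,\cdot\rangle$ be the inner product that averages over a period, with norm $\|\cdot\|$. Define

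$$\nabla f_i=\frac{f_{i+1}-f_{i-1}}{2h},\qquad \nabla^2f_i=\frac{f_{i+1}-2f_i+f_{i-1}}{h^2},\qquad [f]_i=\sum_{l\in\mathbb Z}\frac{|f_{i+l}|}{(1+|l|)^2}.$$

The local average $[f]$ satisfies $\|[f]\|\le C\|f\|$, $[f]_{i\pm1}\le4[f]_i$, and $[[f]]\le C[f]$. Also $\max_if_i^2\le C\|f\|^2/\varepsilon$.

Let $\nu$ be the law of $R$. It is symmetric, as one sees by replacing $(J,\xi)$ with $(m-1-J,-\xi)$, and $\nu(1)>0$. Define the self-adjoint operator

$$\mathcal Lf_i=\frac1\Delta\sum_k\nu(k)(f_{i+k}-f_i)=m^2\sum_{k\ge1}\nu(k)\sum_l(k-|l|)^+\,\nabla^2f_{i+l}.$$

The weights on $\nabla^2f$ add up to $\lambda\sigma^2/2$. Comparing Fourier multipliers, and keeping only the term $k=1$ for the last two inequalities, gives

$$(\mathrm{A3})\qquad \|\nabla f\|^2\le\|f\|\,\|\nabla^2f\|,\qquad \|\mathcal Lf\|\ge c\|\nabla^2f\|,\qquad \langle f,-\mathcal Lf\rangle\ge c\|\nabla f\|^2 .$$

Finally, put $\bar b_i=\sum_a\pi(a\mid i)b(y_i,a)$ and $F_i(a)=(T_i(a)-V_i)/\Delta$. Let $\bar z=\Delta\max|u|/(1-\delta)$, which is bounded uniformly in $n$. The next lemma contains the difference between habit and trial.

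**LEMMA 2:** *There is an exponentially decaying sequence $(K_l)$, depending only on $q$ and $m$, with $\sum_lK_l=\lambda-1$, such that for every policy and every $V$ with $|V|\le\bar z$,*

$$F_i(a)=u(y_i,a)-\rho V_i+\mathcal LV_i+\Big(b(y_i,a)+\sum_lK_l\bar b_{i+l}\Big)\nabla V_i+O(\varepsilon)\big(1+|\nabla V_i|+[\nabla^2V]_i\big).$$

PROOF:

Let $\nu_i^a$ be the law of the number of brackets moved when the state is drawn from bracket $i$ with weights $p_j/\mu_i$ and action $a$ is taken. By Lemma 1, $p_j/\mu_i=1/m+O(\varepsilon)$. Thus $\nu_i^a=\nu+O(\varepsilon)$, on a fixed finite support. For $k$ in that support,

$$V_{i+k}-V_i=kh\nabla V_i+O(h^2)[\nabla^2V]_i .$$

Apply this to the signed measure $\nu_i^a-\nu$, recalling that $\nu$ has mean zero. We obtain

$$\frac1\Delta\sum_k\nu_i^a(k)(V_{i+k}-V_i)=\mathcal LV_i+B_i(a)\nabla V_i+O(\varepsilon)[\nabla^2V]_i,$$

where $B_i(a)=(m/\varepsilon)\sum_kk\,\nu_i^a(k)$. We compute $B_i(a)$ from the two terms of (3).

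The second term changes the next bracket only from the top and bottom states of bracket $i$. Its contribution to $B_i(a)$ is

$$\frac m2\Big(\frac{p_{\rm top}}{\mu_i}\,b(x_{\rm top},a)+\frac{p_{\rm bottom}}{\mu_i}\,b(x_{\rm bottom},a)\Big)=b(y_i,a)+O(\varepsilon).$$

The first term contributes $\varepsilon^{-1}\sum_j(p_j/\mu_i)\chi(j)$, summed over the bracket, where

$$\chi(j)=mE[i(j+\xi)-i(j)]=s(j)-E[s(j+\xi)].$$

The function $\chi$ has period $m$ and sums to zero over a bracket. With $j_0=mi$, we may therefore replace $p_j$ by $p_j-p_{j_0}$. By Lemma 1 the contribution equals

$$\frac1m\sum_{j=j_0}^{j_0+m-1}\chi(j)\sum_{t=j_0}^{j-1}\sum_l\kappa_l\,d_{t+l}+O(\varepsilon).$$

Substitute $d_j=\bar b_{i(j)}+O(\varepsilon)$ and collect terms by bracket. The result is $\sum_lK_l\bar b_{i+l}+O(\varepsilon)$, where $K$ decays exponentially and, by periodicity, does not depend on $i$. Its sum is

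$$\sum_lK_l=\frac2{\sigma^2}E[s(J)\chi(J)]=\frac{E[S^2]}{\sigma^2}=\lambda-1 .$$

The second equality holds because $s(J+\xi)$ and $s(J)$ have the same law, and the third is (A1).

It remains to insert these expressions in (7), using $\delta=1-\rho\Delta+O(\Delta^2)$ and $u(x_j,a)=u(y_i,a)+O(\varepsilon)$. ∎

With adjusted gains, the mean change in $z(i,a)$ per unit of gain is $\mu_i(T_i(a)-z(i,a))$, where $\pi=\pi'$ is given by $\Psi$. After rescaling time by a constant, the mean dynamics are

$$(\mathrm{A4})\qquad \dot z(i,a)=M_i\,\frac{T_i(a)-z(i,a)}\Delta,\qquad M_i=N\mu_i .$$

The speeds $M_i$ depend on $z$. We use only that $c\le M_i\le C$, which follows from Lemma 1.

**LEMMA 3:** *Every solution of (A4) that is defined and bounded for all real times satisfies the two bounds of Theorem 1 at all times.*

PROOF:

Whenever $\max|z|$ exceeds $\bar z$, the excess decays at least at a fixed exponential rate. A solution bounded for all real times thus has $|z|\le\bar z$, and Lemma 2 applies.

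*Step 1: Coordinates.* Put $w=\beta v$. By (4) and (5),

$$(\mathrm{A5})\qquad \rho w=\sum_a\pi^*(u+\lambda bw')+\frac{\lambda\sigma^2}2w'',\qquad \pi^*=\Psi(x,u+bw').$$

Since $w'$ vanishes at both ends, the even extension of $w$ has a Lipschitz second derivative. Write $w_i$, $w_i'$, and $w_i''$ for the values at $y_i$. Then $\nabla w_i=w_i'+O(\varepsilon)$, $\nabla^2w_i=O(1)$, and $\mathcal Lw_i=\lambda\sigma^2w_i''/2+O(\varepsilon)$.

Fix an action $a_0$. Let $\hat u_i(a)=u(y_i,a)-u(y_i,a_0)$, and define $\hat b_i(a)$ likewise. Set

$$e_i=z(i,a_0)-w_i,\qquad D_i(a)=\frac{z(i,a)-z(i,a_0)}\Delta,$$

$$D_i^*=\hat u_i+\hat b_iw_i',\qquad \zeta_i=D_i-D_i^*-\hat b_i\nabla e_i .$$

Thus $e$ is the error in the level of strengths, and the vector $\zeta_i$ measures how far the differences within bracket $i$ lag behind. Let $\phi_i=\sum_a\pi(a\mid i)D_i(a)$ and $\phi_i^*=\sum_a\pi^*(a\mid y_i)D_i^*(a)$. Then $V=w+e+\Delta\phi$. Since $\Psi$ is Lipschitz and $D^*$ is bounded,

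$$(\mathrm{A6})\qquad \sum_a|\pi(a\mid i)-\pi^*(a\mid y_i)|+|\phi_i-\phi_i^*|\le C(|\nabla e_i|+|\zeta_i|).$$

Put $Z_i=|e_i|+|\nabla e_i|+|\nabla^2e_i|$ and $G_i=1+[Z]_i+[\zeta]_i$. Because $\Delta/h=O(\varepsilon)$ and $\Delta/h^2=O(1)$, (A6) implies

$$(\mathrm{A7})\qquad \nabla V_i=w_i'+\nabla e_i+O(\varepsilon G_i),\qquad [\nabla^2V]_i=O(G_i).$$

*Step 2: The equation for $e$.* Let $E_i=\varepsilon+\varepsilon[Z]_i+[\zeta]_i$. In this step, $\approx$ means equality up to $O(|\nabla e_i|+E_i)$. Since $\nabla e_{i+1}-\nabla e_i=(h/2)(\nabla^2e_i+\nabla^2e_{i+1})$, every exponentially decaying sequence $(\alpha_l)$ satisfies

$$\sum_l|\alpha_l|\big(|\nabla e_{i+l}|+|\zeta_{i+l}|\big)\le C(|\nabla e_i|+E_i).$$

Let $\bar b^*$ be the mean drift under $\pi^*$. The extended functions $w'$, $\phi^*$, and $\bar b^*w'$ are Lipschitz in $x$. Using (A6), (A7), and the last inequality, we find

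$$\mathcal LV_i=\mathcal Lw_i+\mathcal Le_i+\sum_k\nu(k)(\phi_{i+k}-\phi_i)\approx\frac{\lambda\sigma^2}2w_i''+\mathcal Le_i,$$

$$\sum_lK_l\bar b_{i+l}\nabla V_i\approx\sum_lK_l\bar b_{i+l}w'_{i+l}\approx\sum_lK_l\bar b^*_{i+l}w'_{i+l}\approx(\lambda-1)\bar b_i^*w_i' .$$

Also $V_i\approx w_i+e_i$, $\nabla V_i\approx w_i'$, and $\phi_i\approx\phi_i^*$. Now (A4) gives $\dot e_i=M_i(F_i(a_0)+\phi_i)$. Insert Lemma 2, and note that

$$u(y_i,a_0)+b(y_i,a_0)w_i'+\phi_i^*=\sum_a\pi^*(u+bw_i').$$

The leading terms that do not involve $e$ cancel by (A5), leaving

$$(\mathrm{A8})\qquad \dot e_i=M_i\big(\mathcal Le_i-\rho e_i+O(|\nabla e_i|+E_i)\big).$$

*Step 3: The lag.* By (A4), Lemma 2, and (A7),

$$\Delta\dot D_i(a)=M_i\big(F_i(a)-F_i(a_0)-D_i(a)\big)=M_i\big(-\zeta_i(a)+O(\varepsilon G_i)\big).$$

By (A8), $\dot e_i=O(G_i)$, and so $\nabla\dot e_i=O(G_i/\varepsilon)$. Hence, at almost every time,

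$$|\zeta_i|^{\displaystyle\cdot}\le-\frac{c}{\varepsilon^2}|\zeta_i|+\frac C\varepsilon\big(1+[Z]_i+[\zeta]_i\big).$$

With these values of $c$ and $C$, put $\tilde\zeta_i=(|\zeta_i|-2C\varepsilon/c)^+$. For small $\varepsilon$ we have $[\zeta]_i\le[\tilde\zeta]_i+1$. Wherever $\tilde\zeta_i>0$, its derivative is therefore at most

$$-\frac c{\varepsilon^2}\tilde\zeta_i+\frac C\varepsilon\big([Z]_i+[\tilde\zeta]_i\big).$$

Multiply by $\tilde\zeta_i$, average over $i$, and use Young's inequality. For $W=\|\tilde\zeta\|^2$ this gives

$$(\mathrm{A9})\qquad \dot W\le-cW/\varepsilon^2+C\|Z\|^2 .$$

Moreover $E_i\le C\varepsilon+\varepsilon[Z]_i+[\tilde\zeta]_i$, so that

$$\|E\|^2\le C\big(\varepsilon^2+\varepsilon^2\|Z\|^2+W\big),\qquad \max_iE_i^2\le C\big(\varepsilon^2+\varepsilon\|Z\|^2+W/\varepsilon\big).$$

*Step 4: Two estimates for $e$.* Let $Y=\max_i|e_i|$. At an index with $e_i=Y$, every term of $\mathcal Le_i$ is nonpositive, and

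$$\mathcal Le_i\le-\frac{\nu(1)}\Delta\,|e_{i+1}-e_{i-1}|=-\frac{2m\nu(1)}\varepsilon\,|\nabla e_i| .$$

For small $\varepsilon$ this outweighs the term $O(|\nabla e_i|)$ in (A8). The case $e_i=-Y$ is symmetric. Thus $\dot Y\le-cY+C\max_iE_i$ almost everywhere, and

$$(\mathrm{A10})\qquad (Y^2)^{\displaystyle\cdot}\le-cY^2+C\big(\varepsilon^2+\varepsilon\|Z\|^2+W/\varepsilon\big).$$

Next let $X=\langle e,-\mathcal Le\rangle$. From (A8) and $M_i\ge c$,

$$\dot X=-2\langle\mathcal Le,\dot e\rangle\le-c\|\mathcal Le\|^2+C\big(\|e\|^2+\|\nabla e\|^2+\|E\|^2\big).$$

By (A3), $\|\nabla e\|^2$ is at most an arbitrarily small multiple of $\|\mathcal Le\|^2$ plus a multiple of $Y^2$. Also $\|Z\|^2\le C(\|\mathcal Le\|^2+Y^2)$. Therefore

$$(\mathrm{A11})\qquad \dot X\le-c\|Z\|^2+C\big(Y^2+W+\varepsilon^2\big).$$

*Step 5: The Lyapunov function.* Take common constants $c$ and $C$ in (A9)–(A11), and define

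$$H=\frac{2C}c\,Y^2+X+\frac c{4C}\,W .$$

Add the three inequalities with these weights. For small $\varepsilon$,

$$\dot H\le-CY^2-\frac c2\|Z\|^2-W+C'\varepsilon^2 .$$

Since $X$ is at most a constant times $\|Z\|^2$, it follows that $\dot H\le-c'H+C'\varepsilon^2$, with $c'$ and $C'$ independent of $n$. Along a solution bounded for all real times, this forces $H\le C'\varepsilon^2/c'$.

Thus $Y$, $\|\nabla e\|$, and $\|\tilde\zeta\|$ are $O(\varepsilon)$, where (A3) is used for the second. Consequently $\max_i(|\nabla e_i|+|\zeta_i|)=O(\sqrt\varepsilon)$. The bound on choice probabilities follows from (A6). The bound on strengths follows from $z(i,a)=w_i+e_i+\Delta D_i(a)$, since $D$ is now known to be bounded. ∎

PROOF OF THEOREM 1:

We use the following result (Michel Benaïm, 1999, Proposition 4.1 and Theorem 5.7). Let $z_{t+1}=z_t+\gamma_{t+1}(\bar\Phi(z_t)+U_{t+1})$ be a bounded sequence, where $\gamma_t\to0$, $\sum\gamma_t=\infty$, and the vector field $\bar\Phi$ is locally Lipschitz with at most linear growth. Suppose that, for every $T>0$, the sums $\sum_{k=t}^{t'}\gamma_kU_k$ tend to zero as $t\to\infty$, uniformly over $t'$ with $\sum_{k=t}^{t'}\gamma_k\le T$. Then the set of limit points of $(z_t)$ is compact and invariant under $\dot z=\bar\Phi(z)$ in both directions of time.

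Fix $n$. The constants in the next two paragraphs may depend on it and on the initial condition. Because $\Psi$ is bounded away from zero, $\gamma_{t+1}g_t\le1$ from some nonrandom date on. From then on, (6) cannot increase the larger of $\max|z_t|$ and $\bar z$. So $z_t$ stays in a nonrandom compact set.

Let $\Phi(z,j)$ be the conditional mean of the change in strengths per unit of gain in state $j$. Let $P_z$ be the transition matrix of the state, and $\bar\Phi(z)$ the stationary mean of $\Phi(z,\cdot)$. As in Michel Métivier and Pierre Priouret (1984), solve $\hat\Phi-P_z\hat\Phi=\Phi-\bar\Phi$, with $\hat\Phi$ of stationary mean zero. Since $P_z$ is irreducible and Lipschitz in $z$, both $\hat\Phi$ and $\bar\Phi$ are locally Lipschitz, and $\bar\Phi$ has linear growth. Writing $j_t$ for the state, $U_{t+1}$ is the sum of three terms:

1. the difference $\hat\Phi(z_t,j_t)-\hat\Phi(z_{t+1},j_{t+1})$;
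2. the difference $\hat\Phi(z_{t+1},j_{t+1})-\hat\Phi(z_t,j_{t+1})$, which is $O(\gamma_{t+1})$;
3. a bounded martingale difference.

Consider a window starting at $t$ with total gain at most $T$. The first term contributes $O(\gamma_t)$ by summation by parts, and the second $O(T\gamma_t)$. By the maximal form of Azuma's inequality, the third exceeds a given positive level with probability at most $Ce^{-c/\gamma_t}$. These probabilities are summable because $\sum\gamma_t^p<\infty$. The cited result therefore applies almost surely.

With adjusted gains, $\bar\Phi$ is a constant multiple of the vector field in (A4). Every limit point lies on a solution bounded for all real times, so Lemma 3 proves (a).

The map $z\mapsto T$ is continuous and sends the cube $|z|\le\bar z$ into itself. It has a fixed point by Brouwer's theorem. Each rest point for $\Psi$ is a constant solution of (A4), to which Lemma 3 applies. With plain gains, $\bar\Phi$ has components $\mu_i\pi(a\mid i)(T_i(a)-z(i,a))$. If the strengths converge, their limit is invariant, and hence is a rest point. This proves (b). ∎

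PROOF OF THEOREM 2:

At a rest point, (7) gives $|z|\le\bar z$, and $\sum_a\pi'(a\mid i)F_i(a)=0$. Lemma 2, whose constants do not depend on the action set, yields

$$|\mathcal LV_i|\le C\big(1+|\nabla V_i|+\varepsilon[\nabla^2V]_i\big).$$

By (A3), $\|\nabla^2V\|\le C(1+\|\nabla^2V\|^{1/2}+\varepsilon\|\nabla^2V\|)$, so $\|\nabla^2V\|\le C$.

The difference quotients $(V_{i+1}-V_i)/h$ vanish at $i=-1$. By the Cauchy–Schwarz inequality they are uniformly Hölder continuous in $y_i$ with exponent $1/2$. Every subsequence therefore has a further subsequence along which $V$ and $\nabla V$ converge uniformly to $w$ and $w'$, for some even $C^1$ function $w$ of period 2.

The error term in Lemma 2 is uniformly $O(\sqrt\varepsilon)$. Hence, uniformly in $i$ and $a$,

$$z(i,a)/\Delta=u(y_i,a)+b(y_i,a)w'(y_i)+(\text{a term independent of }a)+o(1).$$

In particular $z(i,a)-V_i=O(\Delta)$. An action whose strength is within $\eta_n\Delta$ of the highest maximizes $u+bw'$ up to $o(1)$ over $\mathcal A_n$, and thus over $\mathcal A$. By compactness and uniqueness of best replies, $a^*$ is continuous and such actions approach $a^*(y_i,w'(y_i))$ uniformly. Both $\pi$ and $\pi'$ therefore concentrate there.

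Let $u^*$ and $b^*$ be utility and drift at $a^*(x,w'(x))$. Then $\sum_lK_l\bar b_{i+l}$ converges boundedly to $(\lambda-1)b^*$ at every interior location. Averaging Lemma 2 under $\pi'$ shows that $\mathcal LV$, viewed as a step function, converges in mean square to $\rho w-u^*-\lambda b^*w'$. For every smooth periodic $\psi$, on the other hand, $\langle\mathcal LV,\psi\rangle=\langle V,\mathcal L\psi\rangle$, and $\mathcal L\psi\to\lambda\sigma^2\psi''/2$ uniformly. So, in the sense of distributions,

$$\frac{\lambda\sigma^2}2w''=\rho w-u^*-\lambda b^*w' .$$

The right side is even and continuous, so $w$ is $C^2$. By symmetry, $w'(0)=w'(1)=0$. Thus $v=\lambda w$ is an exact $(\beta,\beta\rho)$-equilibrium. It is unique by Proposition 1, so the whole sequence converges.

For existence it suffices to exhibit one sequence of the kind assumed. Take the logit rule of Section III with its two parameters small enough, and obtain a rest point from Brouwer's theorem as above. ∎

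PROOF OF THEOREM 3:

In this proof the constants do not depend on $m$. Take $m_0$ at least as large as every shock, so that only adjacent brackets can be reached in one period. Let $\Gamma=\max_i|V_{i+1}-V_i|$, with $\Gamma=0$ if there is only one bracket.

The action affects the law of the next bracket only from the two end states of a bracket, and there by $O(\varepsilon)$. By Lemma 1, these states have conditional probability $O(1/m)$. So (7) gives

$$(\mathrm{A12})\qquad \big|z(i,a)-z(i,a')-\Delta(\bar u_i(a)-\bar u_i(a'))\big|\le C\varepsilon\Gamma/m .$$

Let $\bar P$ be the transition matrix between brackets under $\pi$ and the weights $p_j/\mu_i$. Average $z=T$ under $\pi$. Using (A12) and $|V|\le\bar z$, we obtain

$$\sum_{i'}\bar P(i,i')(V_{i'}-V_i)=O(\Delta+\varepsilon\Gamma/m).$$

By stationarity, the flows $\mu_i\bar P(i,i+1)$ and $\mu_{i+1}\bar P(i+1,i)$ are equal. By Lemma 1 they are at least $c\varepsilon$. Multiply the last display by $\mu_i$ and sum over all brackets up to a given one. The left side telescopes to $\mu_i\bar P(i,i+1)(V_{i+1}-V_i)$. Hence $\Gamma\le C\varepsilon+C\Gamma/m$. For $m_0$ large this gives $\Gamma\le C\varepsilon$, and (A12) proves the theorem. ∎
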